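# SHARP LIMITS OF THE UNBOUNDED BERGE THEOREM FOR DISCOUNTED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Montes-de-Oca and Lemus-Rodríguez proved, under standard assumptions, that a unique optimal policy of a discounted Markov decision process with a continuous moment cost is continuous, provided that the expected optimal value at the next state is finite and continuous. This paper studies when finiteness alone is enough. Firstly, systems on $\mathbb R^d$, $d\ge2$, are considered, with additive noise of density $e^{-\psi(|z|)}$, $\psi$ convex and nondecreasing, and with a continuous drift onto a given compact convex set $D$ having more than one point. Finiteness suffices for all such systems if and only if $\psi(r)=O(r)$, or $\psi(r)=O(r^2)$ and $D$ is a polytope. Secondly, two fixed systems on $\mathbb R^3$ with action set $[0,1]$ are given, one with Gaussian noise and one with linear dynamics. As the cost ranges over smooth coercive functions of the state, their unique optimal policies are exactly the $[0,1]$-valued Baire class one functions of the first coordinate. For one such cost the optimal value is finite, but every continuous stationary policy has infinite cost. Finally, for Euclidean actions, the best guaranteed Baire class of an optimal policy is found under each combination of four hypotheses of the theorem.

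*Keywords:* Berge's minimum theorem, moment function, discounted Markov decision process, log-concave noise, Baire class

*Classification:* 90C40, 93E20, 26A21

## 1. INTRODUCTION

Consider a discounted Markov decision process (MDP) with action sets $\gamma(x)$, transition law $Q$, nonnegative cost $c$ and discount factor $\alpha\in(0,1)$. Its optimal value function satisfies

$$V^*(x)=\min_{a\in\gamma(x)}\big[c(x,a)+\alpha QV^*(x,a)\big],\qquad QV^*(x,a):=\int V^*(z)\,Q(dz|x,a).\tag{1}$$

Montes-de-Oca and Lemus-Rodríguez [17] applied an unbounded version of Berge's theorem [2] to (1). Under the standing assumptions recalled below, their Theorem 4.1 gives the continuity of $V^*$ and of the optimal policy from four conditions:

- **(U)** the optimal action is unique at every state;
- **(C)** $c$ is continuous;
- **(M)** $c$ is a moment function;
- **(E)** $QV^*$ is finite and continuous.

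Condition (E) concerns the unknown function $V^*$, and in [17] it is checked separately for each example. Since $Q$ is assumed to be strongly continuous, one may hope that $QV^*$ is continuous whenever it is finite, at least for well-behaved additive noise.

The first main result, Theorem 4.2, settles this for systems $x_{t+1}=F(x_t,a_t)+\xi_t$ on $\mathbb R^d$, $d\geq 2$, where the noise has a positive radial log-concave density and the range of the continuous drift $F$ is a given compact convex set $D$ with more than one point. For densities proportional to $e^{-|z|^p}$ the answer is as follows.

| Exponent | Do (U), (C), (M) and finiteness of $QV^*$ force a continuous optimal policy? |
|---|---|
| $p=1$ | yes, for every $D$ |
| $1<p\le2$ | if and only if $D$ is a polytope |
| $p>2$ | for no $D$ |

Thus lighter tails are worse. With Gaussian noise, saturating the drift to a box is always safe, while saturating it to a ball is not.

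The second main result, Theorem 5.1, measures the failure. For each of two fixed systems on $\mathbb R^3$, every Baire class one function of the first coordinate with values in $[0,1]$ is the unique optimal policy for a smooth cost depending only on the state. No other unique optimal policy occurs. These systems also supply the two substantial examples for Theorem 4.1, which gives, for Euclidean actions, the best Baire class of an optimal policy under each subset of (U), (C), (M), (E).

The closest later work on Berge's theorem is that of Feinberg, Kasyanov and their coauthors. In [7] and [5], compactness of the action sets is replaced by $\mathbb K$-inf-compactness and a variant of it. In [4], necessary and sufficient conditions for the continuity of parametric minima are given. These are conditions on the objective function, which in (1) contains $V^*$. From the data of the MDP this theory yields a lower semicontinuous value and a Borel optimal policy [6]. The weighted-norm approach [11, Chapter 8] assumes instead that the integral of a weight function is continuous.

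Static counterexamples to the conclusions of Berge's theorem appear in [15] and [7, Example 4.4]. They exploit a lack of compactness or a discontinuous objective. In the main examples below the action set is compact, the data are continuous, and the discontinuity is created by the expectation in (1).

Several ideas are borrowed. The role of polytopes is suggested by the theorem of Gale, Klee and Rockafellar [8] on the upper semicontinuity of convex functions. It is also familiar from exponential families that a Laplace transform need not be continuous at the boundary of its domain (see [1]). Prescribing the value function and solving for the cost is the method of inverse optimal control, used for smooth or Lipschitz solutions in [3], [16] and [12]. Lemma B.2 follows the pattern of the expansions in Poisson kernels in [9].

Section 2 fixes the terminology, and Section 3 treats lower semicontinuous minimization problems. Section 4 contains the results on MDPs, and Section 5 presents the two systems. The conclusions are followed by two appendices with the constructions.

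## 2. PRELIMINARIES

Lower and upper semicontinuous are abbreviated l.s.c. and u.s.c. Throughout, $X$ is a Borel space, $A$ is a closed subset of $\mathbb R^m$, and $\gamma$ is a continuous multifunction from $X$ to $A$ with nonempty closed values. Its graph $\mathbb K$ is then closed [17, Lemma 2.1].

A function $c$ on $\mathbb K$ is *inf-compact* if every set $\{a\in\gamma(x):c(x,a)\le r\}$, $r\in\mathbb R$, is compact. It is a *moment function* if there are compact sets $\mathbb K_n\uparrow\mathbb K$ with $\inf_{\mathbb K\setminus\mathbb K_n}c\to\infty$.

A map $f:X\to\mathbb R^m$ is of *class* $0$, $1$ or $2$ if the preimages of open sets are, respectively, open, $F_\sigma$ or $G_{\delta\sigma}$. These are the usual Baire classes, and a map of class 1 on $\mathbb R^d$ has a point of continuity [13, Section 24]. The following case of the Kuratowski–Ryll-Nardzewski theorem [14] will be used.

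**Lemma 2.1.** Let $\Phi$ be a multifunction from $X$ to $\mathbb R^m$ with nonempty closed values. If $\{x:\Phi(x)\cap U\ne\emptyset\}$ is $F_\sigma$ (respectively $G_{\delta\sigma}$) for every open $U$, then $\Phi$ has a selector of class 1 (respectively 2).

## 3. THE MINIMUM THEOREM WITHOUT CONTINUITY

For $G:\mathbb K\to[0,\infty]$ put $G^*(x)=\inf_{a\in\gamma(x)}G(x,a)$, and let $\gamma^*(x)$ be the set of minimizers. The following upper bounds use standard arguments.

**Theorem 3.1.** Let $G$ be l.s.c. and inf-compact, with $G^*$ finite. Then $\gamma^*$ has nonempty compact values, and the following hold.

(a) $\gamma^*$ has a selector of class 2.

(b) Suppose that $G\ge c$, where $c:\mathbb K\to[0,\infty)$ is inf-compact and is either continuous or a moment function. Then $\{x:\gamma^*(x)\subset U\}$ is $F_\sigma$ for every open $U$. In particular, a unique minimizer is of class 1.

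(c) If $G$ is finite and continuous, then $\gamma^*$ has a selector of class 1.

*Proof.* The first assertion follows from inf-compactness. For closed $B\subset\mathbb R^m$ let $m_B(x)$ be the infimum of $G(x,\cdot)$ on $\gamma(x)\cap B$. It is attained when it is finite. If $B$ is compact, then $\{m_B\le r\}$ is closed, being the projection of a closed subset of $X\times B$. Let $B_N$ be the closed ball of radius $N$ about the origin. Then $\{G^*\le r\}=\bigcup_N\{m_{B_N}\le r\}$ is $F_\sigma$. Moreover, for closed $B$,

$$\{x:\gamma^*(x)\cap B=\emptyset\}=\bigcup_{r\in\mathbb Q}\big(\{G^*\le r\}\cap\{m_B>r\}\big).\tag{2}$$

(a) For compact $B$ the set (2) is $F_\sigma$. An open $U$ is a countable union of compact sets, so $\{x:\gamma^*(x)\cap U\neq\emptyset\}$ is $G_{\delta\sigma}$. Lemma 2.1 applies.

(b) By (2), it suffices to show that $\{m_B>r\}$ is $F_\sigma$ for $B=\mathbb R^m\setminus U$. If $c$ is a moment function, then $\{G\le r\}$ is compact, and so is $\{m_B\le r\}$. If $c$ is continuous, put

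$$X_N=\{x:\ c(x,a)\ge r+1\text{ for all }a\in\gamma(x)\text{ with }|a|>N\}.$$

These sets are closed because $c$ is continuous and $\gamma$ is l.s.c. They cover $X$ because $c$ is inf-compact. Hence $\{m_B>r\}=\bigcup_N\big(X_N\cap\{m_{B\cap B_N}>r\}\big)$ is $F_\sigma$.

(c) Here $G^*$ is u.s.c. [17, Lemma 2.2], so the graph $\{G\le G^*\}$ of $\gamma^*$ is closed. Thus $\{x:\gamma^*(x)\cap B\ne\emptyset\}$ is closed for compact $B$, and Lemma 2.1 applies. □

The property in (b) characterizes the sets of minimizers.

**Theorem 3.2.** Let $\Phi$ be a multifunction from $X$ to $[0,1]$ with nonempty compact values such that

$$\{x:\Phi(x)\subset U\}\text{ is }F_\sigma\text{ for every open }U\subset\mathbb R.\tag{3}$$

Then there is an l.s.c. function $H:X\times[0,1]\to[0,1]$ such that $\Phi(x)$ is the set of minimizers of $H(x,\cdot)$ for every $x$.

*Proof.* Let $U_1,U_2,\dots$ be the finite unions of open intervals with rational endpoints. Write $\{x:\Phi(x)\subset U_k\}=\bigcup_jC_{kj}$ with $C_{kj}$ closed, and define

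$$H(x,a)=1-\sum_{k,j\ge1}2^{-k-j}I_{C_{kj}}(x)\,I_{\overline{U_k}}(a),$$

where $I$ denotes an indicator. This function is l.s.c. If $a\in\Phi(x)$, then every term with $x\in C_{kj}$ is nonzero, so $a$ is a minimizer. If $a\notin\Phi(x)$, then some $k$ satisfies $\Phi(x)\subset U_k$ and $a\notin\overline{U_k}$. At least one of those terms then vanishes, so $a$ is not a minimizer. □

**Example 3.1.** There are disjoint $F_\sigma$ sets $\Lambda_0,\Lambda_1\subset\mathbb R$, each meeting every open interval in positive measure. To obtain them, choose in the $n$th rational interval two disjoint nowhere dense compact sets of positive measure which avoid all the earlier ones, and assign one to each $\Lambda_i$.

Let $\Phi_0(x)=\{i\}$ on $\Lambda_i$, and $\Phi_0(x)=[0,1]$ elsewhere. Each set in (3) is one of $\emptyset,\Lambda_0,\Lambda_1,\Lambda_0\cup\Lambda_1,\mathbb R$, so (3) holds. Every selector of $\Phi_0$ is nowhere continuous.

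**Example 3.2.** Let $X=\mathbb R$ and $\gamma(x)=A$. The following functions are nonnegative, l.s.c. and inf-compact.

(a) $A=[-1,1]$ and $G=x^2+xa+1$. This is a continuous moment function with no continuous minimizer.

(b) $A=\mathbb R$ and $G=(xa-1)^2(1+a^2)$. This function is continuous. Its unique minimizer is $1/x$ for $x\ne0$, and $0$ for $x=0$.

(c) $A=\mathbb R$ and $G=1+|a|$, except that $G(q_n,n)=0$, where $q_1,q_2,\dots$ enumerates $\mathbb Q$. The unique minimizer is nowhere continuous.

(d) $A=[0,1]$ and $G=x^2+H$, with $H$ given by Theorem 3.2 for $\Phi(x)=\{I_{(0,\infty)}(x)\}$. This is a moment function with a unique, discontinuous minimizer.

(e) The same with $\Phi=\Phi_0$. This is a moment function with no minimizer of class 1.

## 4. DISCOUNTED MARKOV DECISION PROCESSES

**Decision Model.** Let $(X,A,\gamma,Q,c)$ be a Markov decision model as in [10], with $c:\mathbb K\to[0,\infty)$, and fix $\alpha\in(0,1)$. For a policy $\pi$, possibly randomized and history dependent, put

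$$V(\pi,x)=E_x^\pi\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad V^*(x)=\inf_\pi V(\pi,x).$$

The standing assumption is that of [17].

**Assumption 4.1.** The cost is l.s.c. and inf-compact. The function $Qu$ is continuous for every bounded Borel $u$. Some policy has finite cost from every initial state.

Under this assumption $V^*$ is Borel and satisfies (1), and a stationary policy is optimal if and only if it attains the minimum in (1) at every state [10, Theorem 4.2.3]. From now on

$$G=c+\alpha QV^*.$$

Since $QV^*=\sup_nQ\min\{V^*,n\}$, the function $G$ is l.s.c. It is inf-compact because $G\ge c$. Thus Theorem 3.1 applies, with $G^*=V^*$.

**Theorem 4.1.** Let $\Sigma$ be a subset of the conditions $\{\mathrm{U,C,M,E}\}$. The least $n$ such that every model satisfying Assumption 4.1 and $\Sigma$ has a stationary optimal policy of class $n$ is:

- $n=0$, if $\Sigma$ contains all four conditions;
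- $n=1$, if $\Sigma$ is a proper subset containing $\{\mathrm{U,C}\}$, $\{\mathrm{U,M}\}$ or $\{\mathrm{C,E}\}$;
- $n=2$, otherwise.

These values do not change if $QV^*$ is required to be finite.

*Proof.* The upper bounds follow from [17, Theorem 4.1] and Theorem 3.1.

For the lower bounds, take a function from Example 3.2 as the cost, and let $Q(\cdot|x,a)$ be the point mass at $0$. Then Assumption 4.1 and (E) hold, and the optimal actions are the minimizers of the cost. Parts (a), (b) and (d) exclude class 0 under $\{\mathrm{C,M,E}\}$, $\{\mathrm{U,C,E}\}$ and $\{\mathrm{U,M,E}\}$. Corollary 5.1(b) below excludes it under $\{\mathrm{U,C,M}\}$.

A set containing none of the three listed pairs is contained in $\{\mathrm{U,E}\}$, $\{\mathrm{M,E}\}$ or $\{\mathrm{C,M}\}$. In these cases class 1 is excluded by part (c), part (e) and Corollary 5.1(c), respectively. All these examples have finite $QV^*$. □

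**Additive Noise.** Now let $X=\mathbb R^d$ and

$$x_{t+1}=F(x_t,a_t)+\xi_t,\tag{4}$$

where $F:\mathbb K\to\mathbb R^d$ is continuous. The $\xi_t$ are i.i.d. with density $\Delta(z)=e^{-\psi(|z|)}$, where $\psi:[0,\infty)\to\mathbb R$ is convex and nondecreasing. Such a density is positive and continuous, and it has mean zero and finite moments of all orders. Put

$$Pu(y)=\int u(z)\Delta(z-y)\,dz,$$

so that $Qu=(Pu)\circ F$. For bounded Borel $u$, the function $Pu$ is bounded and uniformly continuous, because translation is continuous in $L^1$. Hence $Q$ has the continuity required in Assumption 4.1.

Three types of noise are distinguished by the growth of $\psi$ at infinity. The stated properties of the right derivative $\psi'$ follow from convexity.

- *Type I:* $\psi(r)=O(r)$. Then $\psi'\le L$ for some $L$.
- *Type II:* $\psi(r)$ is $O(r^2)$ but not $O(r)$. Then $\psi'(r)\to\infty$, and $\psi'(r)\le L(1+r)$ for some $L$.
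- *Type III:* $\psi(r)$ is not $O(r^2)$. Then $\psi'(r)\to\infty$, and $\limsup_{r\to\infty}\psi'(r)/r=\infty$.

**Lemma 4.1.** Let $u\ge0$ be Borel, and let $Y=\{y:Pu(y)<\infty\}$.

(a) For type I, if $Y\ne\emptyset$, then $Pu$ is finite and continuous on $\mathbb R^d$.

(b) For type II, the restriction of $Pu$ to any polytope with vertices in $Y$ is finite and continuous.

(c) For every type, $Pu$ is continuous on the interior of $Y$.

*Proof.* By dominated convergence, it suffices to bound $\Delta(z-y)$ by a constant times $\sum_i\Delta(z-y_i)$, with finitely many $y_i\in Y$, for all $z$ and locally uniformly in the relevant $y$.

(a) For $y_0\in Y$ one has $\Delta(z-y)\le e^{L|y-y_0|}\Delta(z-y_0)$.

(b) Let $\delta$ be the diameter of the polytope, and write $y=\sum_i\lambda_iy_i$ as a convex combination of its vertices. Then

$$\sum_i\lambda_i|z-y_i|^2=|z-y|^2+\sum_i\lambda_i|y-y_i|^2\le|z-y|^2+\delta^2.$$

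So some vertex satisfies $|z-y_i|^2\le|z-y|^2+\delta^2$. Integrating $\psi'(r)\le L(1+r)$ gives $\psi(|z-y_i|)-\psi(|z-y|)\le L(\delta+\delta^2/2)$.

(c) Let $y_0$ be interior to $Y$. Choose $\varepsilon>0$ so that the $2d$ points $y_0\pm2\sqrt d\,\varepsilon e_j$ lie in $Y$, and let $|y-y_0|\le\varepsilon$. If $\rho=|z-y_0|\ge2d\varepsilon$, then one of these points, $y_i$, satisfies

$$|z-y_i|^2\le\rho^2-4\varepsilon\rho+4d\varepsilon^2\le(\rho-\varepsilon)^2\le|z-y|^2.$$

For $\rho\le2d\varepsilon$, the ratio $\Delta(z-y)/\Delta(z-y_0)$ is bounded. □

Taking $u=V^*$ gives the following improvement of [17, Theorem 4.1].

**Corollary 4.1.** Suppose that (4) satisfies Assumption 4.1 and that $QV^*$ is finite. Then (E) holds in each of the following cases: the noise is of type I; the noise is of type II and the convex hull of $F(\mathbb K)$ is a polytope; or $F(\mathbb K)$ is open.

For compact convex ranges this cannot be improved.

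**Theorem 4.2.** Fix $d\ge2$, the density $\Delta$, and a compact convex set $D\subset\mathbb R^d$ with more than one point. Consider all models (4) with $F(\mathbb K)=D$ which satisfy Assumption 4.1 and have finite $QV^*$. The following are equivalent.

(a) Every such model satisfies (E).

(b) Every such model satisfying (U), (C) and (M) has a continuous optimal policy.

(c) The noise is of type I, or it is of type II and $D$ is a polytope.

If (c) fails, then (b) has a counterexample with $\gamma(x)\equiv[0,1]$ and $QV^*$ bounded.

*Proof.* Corollary 4.1 shows that (c) implies (a), and [17, Theorem 4.1] shows that (a) implies (b). The counterexample is constructed in Appendix A. □

Both appendices identify the value function by the following standard verification argument.

**Lemma 4.2.** In (4), let $\gamma(x)\equiv[0,1]$ and let $c\ge0$ be continuous. Suppose that a Borel function $V:\mathbb R^d\to[0,\infty)$ satisfies

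$$V(x)=\min_{a}\big[c(x,a)+\alpha PV(F(x,a))\big],$$

and that $V(x)\le M(1+c(x,a))$ for some $M$ and all $(x,a)$. Then Assumption 4.1 holds and $V=V^*$.

*Proof.* The bracket is l.s.c., so Theorem 3.1(a) provides a Borel minimizer $f$. Iterating the equation and using $V\ge0$ gives $V(f,\cdot)\le V$. For any policy $\pi$,

$$V(x)\le E^\pi_x\sum_{t<n}\alpha^tc(x_t,a_t)+M\alpha^n\big(1+E_x^\pi c(x_n,a_n)\big).$$

If $V(\pi,x)<\infty$, the last term tends to zero. Hence $V\le V^*$. □

**Remark 4.1.** The Lindley walk $x_{t+1}=[x_t+a_t-\xi_t]^+$ of [17, Example 5.1], where $a_t,\xi_t\ge0$, cannot display this failure. For it, (E) follows from Assumption 4.1 and (C). Indeed, put $W(y)=EV^*([y-\xi]^+)$. Since $V^*(N)<\infty$, some $y\ge N$ has $W(y)<\infty$. Then $V^*(x)\le c(x,y-x)+\alpha W(y)$ is bounded on $[0,N]$. On $\{x+a\le N\}$, the function $QV^*$ therefore agrees with the continuous function $Q(V^*I_{[0,N]})$.

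## 5. EXAMPLES: A GAUSSIAN SYSTEM AND A LINEAR SYSTEM

Let $X=\mathbb R^3$ and $\gamma(x)\equiv[0,1]$. Write $s$ for the first coordinate of $x$. The dynamics and the cost are

$$x_{t+1}=\sigma(s_t,a_t)+\xi_t,\qquad c(x,a)=|x|^2+u(x).\tag{5}$$

**Example 5.1.** Here $\sigma(s,a)=(s,a,1)/\sqrt{1+s^2+a^2}$. The noise is of type II or III, for instance standard Gaussian.

**Example 5.2.** Here $\sigma(s,a)=(s,a,0)$, so the system is linear. The noise is of type III, for instance with density proportional to $e^{-|z|^4}$.

Call $u$ *admissible* if it is nonnegative and $C^\infty$, Assumption 4.1 holds, and $QV^*$ is finite. Conditions (C) and (M) then hold automatically. In what follows, the system, the noise and $\alpha$ are fixed, and only $u$ varies.

**Theorem 5.1.** Consider Example 5.1 or 5.2. Let $H:\mathbb R\times[0,1]\to[0,\infty)$ be l.s.c., with $H^*(s)=\min_aH(s,a)$ bounded. Then there is an admissible $u$ such that

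$$G(x,a)-V^*(x)=\alpha\big[H(s,a)-H^*(s)\big]\quad\text{for all }(x,a).\tag{6}$$

The proof is in Appendix B.

**Corollary 5.1.** In each of the two examples the following hold.

(a) For admissible $u$, the set of optimal actions depends only on $s$. The multifunctions of $s$ obtained in this way are exactly those with nonempty compact values in $[0,1]$ which satisfy (3).

(b) A function $\varphi:\mathbb R\to[0,1]$ gives the unique optimal policy $x\mapsto\varphi(s)$ for some admissible $u$ if and only if it is of class 1. In particular, the unique optimal policy can be discontinuous almost everywhere.

(c) For some admissible $u$, every stationary policy $f$ of class 1 satisfies $V(f,x)>V^*(x)$ for every $x$.

(d) For some admissible $u$, the unique optimal policy is $I_{(0,\infty)}(s)$, and every continuous stationary policy $f$ satisfies $V(f,x)=\infty$ for every $x$.

*Proof.* (a) The optimal actions are the minimizers of $PV^*(\sigma(s,\cdot))$. Necessity follows from Theorem 3.1(b), restricted to the first coordinate axis. Sufficiency follows from Theorems 3.2 and 5.1.

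(b) The equivalence is the single-valued case of (a). For the last assertion take $\varphi=\sum_{n\geq1}2^{-n}I_{C_n}$, where the $C_n$ are closed nowhere dense sets whose union has full measure. This function is u.s.c., hence of class 1. It vanishes on a dense set, so it is discontinuous at every point of $\bigcup_nC_n$.

For (c) and (d), note that every stationary $f$ satisfies $V(f,z)\ge G(z,f(z))$. Conditioning on the first transition and using (6) gives

$$V(f,x)\ge V^*(x)+\alpha^2\int\big[H(z_1,f(z))-H^*(z_1)\big]\,\Delta\big(z-\sigma(s,f(x))\big)\,dz.\tag{7}$$

(c) Take $H$ from Theorem 3.2 for the multifunction $\Phi_0$ of Example 3.1. If $V(f,x)=V^*(x)$ for one $x$, then (7) forces $f=i$ almost everywhere on $\Lambda_i\times\mathbb R^2$, $i=0,1$. Thus $f$ takes both values in every nonempty open set, and it is not of class 1.

(d) Put $\varphi=I_{(0,\infty)}$, and define

$$H(0,a)=a,\qquad H(s,a)=1+\frac{|a-\varphi(s)|}{|s|}\quad(s\ne0).$$

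This function is l.s.c., $H^*\le1$, and $\varphi$ is its unique minimizer. If $f$ is continuous, then $|f(z)-\varphi(z_1)|\ge1/4$ on one of the halves $\{z_1>0\}$, $\{z_1<0\}$ of a small ball about the origin. Since $1/|z_1|$ is not integrable there, the integral in (7) is infinite. □

**Remark 5.1.** The restrictions on the noise are exact. By Lemma 4.1, every admissible $u$ gives (E) if the noise in Example 5.1 is replaced by one of type I, or the noise in Example 5.2 by one of type I or II. For the latter, apply the lemma to the rectangles $[-N,N]\times[0,1]\times\{0\}$.

**Remark 5.2.** The functions $u$ constructed here may grow very fast, but this growth can be moved from the cost to the drift. In Example 5.1 with standard Gaussian noise, add a fourth coordinate

$$\theta_{t+1}=\sqrt{(1+u(x_t))/\alpha}+\xi'_t,$$

with independent standard Gaussian $\xi'_t$, and use the cost $|x|^2+\theta^2$. Under every policy the total expected cost equals

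$$\theta_0^2+\frac{1+\alpha}{1-\alpha}+E\sum_{t\ge0}\alpha^t\big(|x_t|^2+u(x_t)\big).$$

Observing $\theta_t$ only provides independent randomization. Hence the new value function is $V^*(x)+\theta^2+(1+\alpha)/(1-\alpha)$, and (6) still holds. All the behaviour constructed in Corollary 5.1 therefore also occurs on $\mathbb R^4$ with a quadratic cost, a $C^\infty$ drift and standard Gaussian noise.

## 6. CONCLUSIONS

None of the four conditions in the continuity theorem of [17] can be removed, and Theorem 4.1 gives the exact loss for each combination when the actions are Euclidean. For positive radial log-concave noise and a compact convex drift range, Theorem 4.2 determines when continuity of $QV^*$ can be weakened to finiteness. Without that continuity, smooth data and a unique optimal policy do not even guarantee that some continuous stationary policy has finite cost.

## APPENDIX A: THE COUNTEREXAMPLE IN THEOREM 4.2

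Suppose that (c) fails. Then either the noise is of type II and $D$ is not a polytope, or the noise is of type III.

*Step 1: peaks.* Let $y\in D$, and let $\omega$ be a unit vector with $\omega\cdot(y-v)\ge0$ for all $v\in D$. For $r>0$ put

$$k^r(v)=\frac{\Delta(y+r\omega-v)}{\Delta(r\omega)},\qquad v\in D.$$

The identity

$$|y+r\omega-v|^2=r^2+2r\,\omega\cdot(y-v)+|y-v|^2\tag{8}$$

shows that $0<k^r\le k^r(y)=1$. When $\psi'(r)>0$, it also shows that $k^r$ decreases strictly along every segment in $D$ starting at $y$. Call $y$ a *peak* if, for some such $\omega$ and every $\varepsilon>0$,

$$\liminf_{r\to\infty}\ \sup\{k^r(v):v\in D,\ |v-y|\ge\varepsilon\}=0,$$

where $\sup\emptyset=0$. There are infinitely many peaks, for the following reasons.

For type II, let $y$ be an exposed point of $D$, exposed by $\omega$. By compactness, there is $\eta>0$ such that $\omega\cdot(y-v)\ge\eta$ whenever $v\in D$ and $|v-y|\ge\varepsilon$. For these $v$ one has $k^r(v)\le e^{-\eta\psi'(r)}\to0$. By Straszewicz's theorem, $D$ is the closed convex hull of its exposed points [18, Section 18]. Since $D$ is not a polytope, there are infinitely many of them.

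For type III, let $y$ be any boundary point of $D$ in $\mathbb R^d$, and let $\omega$ be an outer unit normal at $y$. For $r\ge\varepsilon$ and $|v-y|\ge\varepsilon$, identity (8) gives

$$k^r(v)\le\exp\Big(-\psi'(r)\big(\sqrt{r^2+\varepsilon^2}-r\big)\Big)\le\exp\Big(-\frac{\varepsilon^2\psi'(r)}{3r}\Big).$$

So $y$ is a peak. The boundary is infinite because $d\ge2$ and $D$ has more than one point.

*Step 2: a discontinuous expectation.* Choose distinct peaks $y_n\to y_\infty\in D$, with $y_n\ne y_\infty$. Choose pairwise disjoint open balls $O_n$, centred at $y_n$, which do not contain $y_\infty$. Their radii tend to zero. Put $\varepsilon_n=2^{-n-1}$.

By Step 1 there are points $z_n=y_n+r_n\omega_n$, with $r_n\ge n$ and $\psi'(r_n)>0$, such that

$$k_n(v):=\frac{\Delta(z_n-v)}{\Delta(z_n-y_n)}\le\varepsilon_n\quad\text{on }D\setminus O_n.$$

Define $w=\sum_n(k_n-\varepsilon_n)^+$ on $D$. The $n$th term vanishes outside $O_n$, so $0\le w\le1$.

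Let $u_n\ge0$ be a $C^\infty$ function with integral $1/\Delta(z_n-y_n)$, supported in a ball about $z_n$ of radius at most 1. Take the radius so small that $|Pu_n-k_n|\le\varepsilon_n$ on $D$. Since $|z_n|\to\infty$, the sum $u=\sum_nu_n$ is locally finite and $C^\infty$. On $D$,

$$Pu-w=\sum_n\big[Pu_n-(k_n-\varepsilon_n)^+\big].$$

The $n$th term is continuous and has absolute value at most $2\varepsilon_n$. Hence $Pu-w$ is continuous on $D$.

*Step 3: the drift.* For $\theta\in[0,1/2]$, let $\Gamma_n(\theta)$ be the unique point of the segment $[y_n,y_\infty]$ at which $k_n=1-\theta$. The path $\Gamma_n$ is continuous, starts at $y_n$, and stays in $O_n$. Moreover,

$$w(\Gamma_n(\theta))=1-\varepsilon_n-\theta.\tag{9}$$

Let $L_n=[\frac1{2n},\frac1{2n-1}]$. Let $\beta:\mathbb R\to[0,1/2]$ vanish outside these intervals, and on each $L_n$ let it be the tent function of height $1/2$ which vanishes at the endpoints. Then $\beta$ is discontinuous at $0$.

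Write $s$ for the first coordinate of $x$, and $\Pi$ for the nearest-point projection onto $D$. Fix $R$ with $D-Re_1\subset\{s\le-1\}$. For $a\in[0,1]$ define $F(x,a)$ as follows:

- for $s\in L_n$, put $F(x,a)=\Gamma_n(a\beta(s))$;
- between $L_{n+1}$ and $L_n$, interpolate affinely in $s$ from $y_{n+1}$ to $y_n$;
- for $s\ge1$, put $F(x,a)=y_1$;
- for $s\le0$, put $F(x,a)=(1-\tau)y_\infty+\tau\,\Pi(x+Re_1)$, where $\tau=\min\{1,-s\}$.

The pieces agree at their common boundaries. Continuity at $s=0$ holds because the balls $O_n$ shrink to $y_\infty$. All values lie in $D$, and the last piece maps onto $D$.

By (9), and because $F$ does not depend on $a$ where $\beta(s)=0$,

$$H(x,a):=w(F(x,a))+\frac{a^2}2=w(F(x,0))-a\beta(s)+\frac{a^2}2.$$

Thus $H(x,\cdot)$ has the unique minimizer $\beta(s)$. Its minimum $H^*(x)$ is nonnegative, bounded and Borel.

*Step 4: the cost.* Put $q(x)=|x|^2+u(x)+\alpha H^*(x)$. By Step 2, the function $g=Pq-w$ is continuous on $D$. Choose $b\ge0$ with $(1-\alpha)b\ge\alpha\max_Dg$, and define

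$$c(x,a)=|x|^2+u(x)+\frac{\alpha a^2}2+(1-\alpha)b-\alpha g(F(x,a)),\qquad V=q+b.$$

The cost is continuous and is at least $|x|^2+u(x)$. So (C) and (M) hold, and $V-c$ is bounded above. Furthermore,

$$c(x,a)+\alpha PV(F(x,a))=|x|^2+u(x)+\alpha H(x,a)+b.$$

The minimum of the right-hand side over $a$ is $V(x)$, so Lemma 4.2 gives $V=V^*$. Consequently $QV^*=(w+g+b)\circ F$ is bounded, and the unique optimal policy is the discontinuous function $\beta(s)$. □

## APPENDIX B: PROOFS RELATED TO EXAMPLES 5.1 AND 5.2

Let $S$ be the unit sphere in Example 5.1, and the plane $\mathbb R^2\times\{0\}$ in Example 5.2. In both cases $\sigma$ is a homeomorphism of $\mathbb R\times[0,1]$ onto a subset $T$ of $S$.

**Lemma B.1.** Let $g:S\to[0,\infty)$ be bounded and uniformly continuous, and let $\varepsilon,N>0$. There is a bounded $C^\infty$ function $u\ge0$ on $\mathbb R^3$ which vanishes on $\{|x|\le N\}$ and satisfies $|Pu-g|\le\varepsilon$ on $S$.

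*Proof.* By uniform approximation, $g$ may also be assumed to be $C^\infty$. For the sphere put $\nu(v)=v$ and $J(t)=1+t$. For the plane put $\nu(v)=e_3$ and $J(t)=1$. The map $(v,t)\mapsto v+t\nu(v)$ is a diffeomorphism of $S\times(0,\infty)$ onto an open set, with volume element $J(t)^2\,dv\,dt$. For $v,y\in S$,

$$|v+t\nu(v)-y|^2=t^2+J(t)|v-y|^2.$$

The set $\{v\in S:|v-y|\le\delta\}$ has area $\pi\delta^2$, where $\delta\le2$ in the case of the sphere. Hence

$$Z(t)=\int_S\Delta(v+t\nu(v)-y)\,dv$$

does not depend on $y\in S$. It is positive and bounded, since $\psi$ grows at least linearly.

Let $\mu_{t,y}$ be the probability measure on $S$ with density $\Delta(v+t\nu(v)-y)/Z(t)$. This density is proportional to $e^{-\chi_t(|v-y|)}$, where

$$\chi_t(\delta)=\psi\big(\sqrt{t^2+J(t)\delta^2}\big)-\psi(t).$$

The function $\chi_t$ is convex and nondecreasing, and $\chi_t(0)=0$. Therefore $\chi_t(\rho\eta)\ge\rho\chi_t(\eta)$ for $\rho\ge1$. For $0<\eta\le1$, comparison with the mass of $\{|v-y|\le\eta\}$ gives

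$$\mu_{t,y}\{|v-y|>2\eta\}\le2\int_2^\infty\rho\,e^{-(\rho-1)\chi_t(\eta)}\,d\rho.\tag{10}$$

For $t\ge1$ one has $\sqrt{t^2+J(t)\eta^2}\le2t$, and so

$$\chi_t(\eta)\ge\psi'(t)\big(\sqrt{t^2+J(t)\eta^2}-t\big)\ge\frac{\eta^2}3\cdot\frac{J(t)\psi'(t)}t.\tag{11}$$

There are $t_j\to\infty$ such that $J(t)\psi'(t)/t\to\infty$ uniformly on $[t_j,t_j+1]$. For the sphere this follows from $\psi'(t)\to\infty$. For the plane, choose $t_j\geq1$ with $\psi'(t_j)/t_j\to\infty$, and use $\psi'(t)/t\ge\psi'(t_j)/(2t_j)$ on that interval.

By (10), (11) and the uniform continuity and boundedness of $g$, one can fix $j$ with $t_j>N$ and

$$\Big|\int g\,d\mu_{t,y}-g(y)\Big|\le\varepsilon\quad\text{for all }y\in S,\ t\in[t_j,t_j+1].$$

Take a $C^\infty$ function $\zeta\ge0$ with compact support in $(t_j,t_j+1)$ and $\int\zeta J^2Z\,dt=1$. Define $u(v+t\nu(v))=g(v)\zeta(t)$ for $t>0$, and $u=0$ elsewhere. Then

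$$Pu(y)=\int\zeta(t)J(t)^2Z(t)\Big(\int g\,d\mu_{t,y}\Big)dt,$$

which is within $\varepsilon$ of $g(y)$. □

**Lemma B.2.** For every l.s.c. function $h:T\to[1,\infty)$ there is a $C^\infty$ function $u\ge0$ on $\mathbb R^3$ with $Pu=h$ everywhere on $T$.

*Proof.* Put $h_0=1$ and, for $j\ge1$ and $y\in S$,

$$h_j(y)=\min\Big\{j,\ \inf_{v\in T}\big[h(v)+j|v-y|\big]\Big\}.$$

These functions are bounded and Lipschitz. They are nondecreasing in $j$ and converge to $h$ on $T$.

Bounded $C^\infty$ functions $u_j\ge0$, vanishing on $\{|x|\le j\}$, will be chosen so that $p_j=P(u_1+\dots+u_j)$ satisfies

$$|p_j-(h_j-2^{-j})|\le2^{-j-1}\quad\text{on }S.\tag{12}$$

For $j=0$ this holds with $p_0=0$. Suppose that it holds for $j$. The function $g=h_{j+1}-2^{-j-1}-p_j$ is bounded and uniformly continuous, and (12) gives $g\ge h_{j+1}-h_j\ge0$. Lemma B.1, with $\varepsilon=2^{-j-2}$ and $N=j+1$, provides $u_{j+1}$.

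The sum $u=\sum_ju_j$ is locally finite, hence $C^\infty$. By monotone convergence and (12), $Pu=\lim_jp_j=h$ on $T$. □

*Proof of Theorem 5.1.* Put $\kappa=0$ in Example 5.1 and $\kappa=1/(1-\alpha)$ in Example 5.2. The function $H^*$ is bounded and l.s.c. Regard it as a function on $\mathbb R^3$, and define

$$q(x)=|x|^2+\alpha\kappa s^2+\alpha H^*(s).$$

With $m_2=E|\xi_0|^2$,

$$Pq(y)=|y|^2+m_2+\alpha\kappa\,(y_1^2+m_2/3)+\alpha PH^*(y).$$

It follows that $g(s,a)=Pq(\sigma(s,a))-\kappa s^2$ is bounded and continuous. In Example 5.1 this is because $|\sigma|=1$. In Example 5.2 it is because $|\sigma|^2=s^2+a^2$ and $1+\alpha\kappa=\kappa$.

Choose $b\ge0$ with $(1-\alpha)b\ge1+\sup g$. By Lemma B.2 there is a $C^\infty$ function $u\ge0$ such that

$$Pu(\sigma(s,a))=H(s,a)+(1-\alpha)b-g(s,a).$$

Put $V=q+u+\alpha b$. Then $PV(\sigma(s,a))=H(s,a)+\kappa s^2+b$, which is finite. For the cost in (5),

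$$c(x,a)+\alpha PV(\sigma(s,a))=V(x)+\alpha\big[H(s,a)-H^*(s)\big].$$

Finally, $V\le(1+\alpha\kappa)c+\alpha(\sup H^*+b)$. Lemma 4.2 shows that Assumption 4.1 holds and that $V=V^*$. Hence $u$ is admissible and (6) holds. □
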